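# Hybrid Safety Filters with Asymptotically Near-Optimal Range for Variable-Speed Nonholonomic Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far a vehicle must sense and communicate for an arbitrarily large fleet to stay collision-free. The vehicles are planar unicycles with a positive minimum speed, bounded turn rate and bounded acceleration. Let $d$ be the safety distance and $\rho$ the maneuvering length, which plays the role of the turning radius. Published guarantees for fleets of any size use a range of order $\rho$. We show that the range $R=\sqrt{\rho d}\,\ln^{12}(\rho/d)$ suffices, provided that $\rho/d$ is large, the vehicles can vary their speed slightly, and they start more than $R$ apart. The controller is deterministic and uses a common clock and coordinate frame. It needs no data from beyond distance $R$, and it leaves a vehicle's nominal input unchanged whenever nothing is within that distance. For fixed actuation limits, any safe controller with this last property needs a distance of order at least $\sqrt{\rho d}$. The same construction tracks previewed trajectories that have actuation margin, if no two of them are ever close in both position and velocity.

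## I. Introduction

Collision avoidance in a fleet is often left to a safety filter placed on top of a nominal controller. Such a filter should work for any number of vehicles, respect their actuation limits, use only local data, and leave a vehicle alone when no other is near. These demands are hard to reconcile for vehicles that cannot stop.

Haraldsen, Matouš and Pettersen [1] treat such vehicles with the synergistic control barrier functions (CBFs) of [2]. Each pair of vehicles receives a logic variable and a constraint in a centralized quadratic program. Feasibility under input bounds is analyzed for one constraint at a time. A decentralized implementation is suggested without a guarantee, and the use of the acceleration input is left for future work. Passing from pairs to fleets is a real obstacle, since individually feasible barrier constraints can be jointly infeasible [3], [4].

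The guarantees for fleets of arbitrary size that we know of reserve room for a complete maneuver. The roundabout policy of [5] gives each vehicle a disc containing a turning circle. The barrier functions of [3] use a shared evasive maneuver. Their limited-range version [6], the closest result to ours, needs a sensing range of about four turning radii plus the safety distance. For vehicles that can stop, the ranges in [7], [8] are of the order of the braking distance. All these ranges grow linearly with the maneuvering length $\rho$. A single encounter, however, requires only a sidestep of size $d$, which takes a distance of order $\sqrt{\rho d}$. The question is whether a fleet needs more.

We prove that it needs at most a polylogarithmic factor more, when $\rho/d$ is large and some speed control is available. Theorem 1 gives a safety filter of range $R=\sqrt{\rho d}\,\ln^{12}(\rho/d)$ for any number of initially separated vehicles and arbitrary admissible nominal inputs, together with a lower bound of order $\sqrt{\rho d}$. Theorem 2 shows that the same mechanism carries out missions in which the desired trajectories collide, provided that nearby trajectories differ slightly in velocity. Both theorems allow well-separated moving obstacles with small acceleration. The results are asymptotic, and their constants are far too large for direct use in a design.

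At this range, the nominal inputs can force on the order of $\rho/R$ vehicles into one sensing disc, and most of them see each other only at the last moment. Our controller uses the fact that vehicles with similar velocities see each other for longer. Such vehicles spread out early. Groups with increasingly different velocities then refine the spreading on shorter time scales, until each vehicle has few conflicts left.

Two ideas are borrowed. Repeated random refinement with almost no increase in congestion comes from the packet routing theorem of Leighton, Maggs and Rao [9]. Fixing variables one color class at a time, while controlling conditional probabilities by the local lemma, follows Fischer and Ghaffari [10].

Section II collects the tools, and Section III states the problem. Section IV constructs the controller and proves the two theorems. Section V gives two examples, and Section VI concludes.

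## II. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$ and the maximum norm is $|\cdot|$. Distances are Euclidean unless stated otherwise. A curve is *quadratic* on an interval if its coordinates are polynomials of degree at most two there. A zero of a polynomial is *isolated* if the polynomial is not identically zero. Constants in $O(\cdot)$ are absolute.

### B. Probabilistic Tools

Probability serves only to define the constraints and to prove that they can be met. We use two standard results.

*Local lemma* [11]. Consider finitely many events, each determined by some members of a family of independent random variables. Suppose that each event has probability at most $1/\Lambda$ and shares variables with at most $D$ events, itself included. If $eD\le\Lambda$, then with positive probability none of the events occurs.

*Chernoff bound* [12]. If $Y$ is a sum of independent variables with values in $[0,2]$ and $\mathbb EY\le\mu$, then for $0<\varepsilon\le1$,

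$$\mathbb P\big(Y>(1+\varepsilon)\mu\big)\le \exp(-\varepsilon^2\mu/6).\tag{1}$$

### C. Hybrid Controllers of Limited Range

Our controller is a hybrid system [13] whose memory jumps periodically.

**Definition 1 (Range).** A controller has *range $R$* if it works as follows. The agents share a clock and a coordinate frame. At each sampling instant, an agent reads the states and memories of the agents within distance $R$, and the positions and velocities of the obstacles within distance $R$. From these data it updates its memory. For the coming sampling period, it then either prescribes its input or applies its nominal input.

Data are exchanged once per period, so information is not relayed instantly through the fleet.

## III. Problem Description

As in [1], there are $n_a$ agents with dynamics

$$\dot p_i=v_i=u_i\begin{bmatrix}\cos\psi_i\\ \sin\psi_i\end{bmatrix},\qquad \dot\psi_i=r_i,\qquad \dot u_i=a_i .\tag{2}$$

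Measurable inputs are *admissible* if $|r_i|\le r_{\max}$, $|a_i|\le a_{\max}$, and the speed stays in $[u_{\min},u_{\max}]$. All four bounds are positive. Put

$$\bar a=\min\{a_{\max},\,u_{\min}r_{\max}\},\qquad \hat a=\sqrt{a_{\max}^2+u_{\max}^2r_{\max}^2}.$$

The tangential and normal components of $\dot v_i$ are $a_i$ and $u_ir_i$. Hence every admissible motion has $\|\dot v_i\|\le\hat a$. Conversely, every motion that respects the speed limits and has $\|\dot v_i\|\le\bar a$ is admissible.

For a safety distance $d>0$, define

$$\rho=\frac{u_{\max}^2}{\bar a},\qquad R=\sqrt{\rho d}\,\ln^{12}\frac{\rho}{d},\qquad \eta=\sqrt{\bar aR}.\tag{3}$$

For fixed actuation limits, both $R/\rho$ and $\eta/u_{\max}=\sqrt{R/\rho}$ tend to zero with $d/\rho$. There are also $n_o\ge0$ uncontrolled obstacles, whose future motion is unknown.

**Assumption 1.**

1. We have $\rho/d\ge C_0$, a sufficiently large absolute constant, and $u_{\max}-u_{\min}\ge2\eta$.
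2. Initially, each agent is more than $R$ from every other agent and every obstacle. Its heading and its speed in $[u_{\min},u_{\max}]$ are arbitrary.
3. The obstacles stay more than $R$ from each other. Their speeds are at most $u_{\max}$ and their accelerations at most $u_{\max}^2d/R^2$.

The objectives are the following.

- **Collision Avoidance:** For every agent $i$ and every other agent or obstacle $j$,
$$\|p_i(t)-p_j(t)\|\ge d\qquad\text{for all }t\ge0.\tag{4}$$

- **Transparency:** A controller is *transparent at distance $R$* if an agent applies its nominal input whenever no other agent or obstacle is within $R$ of it. The nominal inputs are admissible but otherwise arbitrary, and they are not known in advance.

- **Tracking:** When desired trajectories are given in advance, we replace transparency by the requirement that every agent stay close to its desired trajectory at all times.

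## IV. Safety Guarantees for Any Number of Agents at Short Range

Sections IV-A to IV-D show how to avoid collisions by small deviations from suitable reference trajectories. Sections IV-E and IV-F supply the references for the two theorems. Assumption 1 is in force throughout.

### A. Multiscale Trajectories

Let $L$ be the least positive integer with $16^{L-1}L^{19}\ge\rho/d$, and set

$$G=L^{19},\quad b=L^{20},\quad \theta=2^Lb,\quad H=4^Lb,\quad S=100LH .$$

By the choice of $C_0$, we may assume that $L$ exceeds any given absolute constant.

Take $d$ as the unit of length and the sampling period $4\sqrt{bLd/\bar a}$ as the unit of time. The sampling instants are then the nonnegative integers, $\bar a=16bL$, and $u_{\max}=4\sqrt{bL\rho/d}$. Minimality of $L$ gives $H/5\le u_{\max}\le H$ and $L\le\ln(\rho/d)$. Therefore $R\ge HL^{3/2}/20$, and

$$u_{\max}\le H,\qquad R\ge20S,\qquad \eta\ge100L\theta .\tag{5}$$

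The obstacle accelerations are at most $(H/R)^2\le1/18$.

At each instant, an agent is declared *free* or *guarded* for the coming period. A free agent applies its nominal input. An *episode* is a maximal run of guarded periods. It has a starting instant $t_i$ and a *reference* $g_i:[t_i,\infty)\to\mathbb R^2$. When we speak of an agent guarded at some instant, all symbols refer to the episode containing that instant.

The deviations from the reference are built from the quadratic B-spline

$$\beta(t)=\begin{cases}t^2/2,&0\le t\le1,\\ 3/4-(t-3/2)^2,&1\le t\le2,\\ (3-t)^2/2,&2\le t\le3,\\0,&\text{otherwise.}\end{cases}$$

For *levels* $k=0,\dots,L-1$ and integers $m$, let $B_{k,m}(t)=4^k\beta(2^{-k}t-m)$. The logic variables of an episode are vectors $q_{i,k,m}\in\mathbb Z^2$, with $|q_{i,0,m}|\le G$ and $|q_{i,k,m}|\le b$ for $k\ge1$. The variable $q_{i,k,m}$ is decided at the instant $(m-3)2^k$. It is zero if that instant precedes $t_i$. Define

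$$p_i^k=g_i+\sum_{l=k}^{L-1}\sum_m q_{i,l,m}B_{l,m},\qquad 0\le k\le L.\tag{6}$$

A guarded agent flies $p_i^0$.

The integer translates of $\beta$ sum to one. The absolute values of their first and second derivatives sum to at most $2$ and $4$. So the level-$k$ sum in (6) and its first two derivatives are bounded in the maximum norm by $4^kb$, $2^{k+1}b$ and $4b$. Consequently,

$$|p_i^k-g_i|\le H/3,\qquad |\dot p_i^k-\dot g_i|\le2\theta,\qquad \|\ddot p_i^k-\ddot g_i\|\le6bL.\tag{7}$$

We require three conditions to hold for all values of the logic variables.

- **(C1) Regularity.** Each reference starts with the agent's position and velocity, is continuously differentiable, and is quadratic between consecutive instants. It satisfies $\|\dot g_i\|\le H$ and $\|\ddot g_i\|\le10bL$, and it is available $3\cdot2^L$ periods ahead. The curve $p_i^0$ respects the speed limits.
- **(C2) Isolation.** An agent that is free or starts an episode at some instant is then more than $S$, in the maximum norm, from all other agents and obstacles.
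- **(C3) Exclusion.** If two agents are guarded at a common instant, then at that instant and every later instant $n$,
$$|g_i(n)-g_j(n)|>12H\quad\text{or}\quad|\dot g_i(n)-\dot g_j(n)|>5\theta .$$

By (C1) and (7), the resulting inputs are admissible.

Fix a period $I=[n,n+1]$ and a level $k<L$, and let $m=\lfloor n/2^k\rfloor$. The level-$k$ variables that affect $I$ have indices $m-2$, $m-1$ and $m$. They are decided at three instants, of which the first and last are

$$o_k=(m-5)2^k,\qquad c_k=(m-3)2^k .$$

We call these the *opening* and *closing* instants of level $k$ for $I$. They satisfy

$$n+1-o_k\le6\cdot2^k,\qquad c_l<o_k\quad(k<l<L).\tag{8}$$

Thus $p_i^{k+1}$ is already determined on $I$ when level $k$ opens.

All probabilities below treat the decided variables as fixed. The undecided variables are independent and uniform on their ranges.

### B. Crowding Constraints

These constraints limit how many agents of similar velocity pass through a short moving segment. Fix $I=[n,n+1]$ and $1\le k\le L$.

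A *class* of level $k$ is a half-open square of the grid $2^{-k}H\,\mathbb Z^2$ in velocity space. An agent belongs to the class containing $\dot g_i(n)$. For $k<L$, each class consists of four classes of level $k+1$.

A *gate* of level $k$ consists of a coordinate axis and a quadratic curve $\gamma:I\to\mathbb R^2$ such that

$$|\dot\gamma|\le2H+2^{k+1}b$$

and the coefficients of $\gamma$, as a polynomial in $t-n$, lie in $\frac12\mathbb Z$. In particular, $|\dot\gamma|\le3H$. The gate has width $W_k=4^kG$. If its axis is the first one, a *crossing* by a quadratic curve $p$ is an isolated zero $t\in I$ of $(p-\gamma)_1$ at which

$$0\le(p-\gamma)_2(t)\le W_k .$$

For the second axis, exchange the coordinates. A curve crosses a gate at most twice.

An agent is *relevant* to a gate and a class if it belongs to the class and $|g_i(n)-\gamma(n)|\le6H$.

**Proposition 1.** Fix a gate and a class of level $k$.

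(a) If an agent belongs to the class and $p_i^k$ crosses the gate, then the agent is relevant.

(b) If $k<L$, two relevant agents that are guarded at an instant $t\in[o_k,n]$ satisfy $|p_i(t)-p_j(t)|\le S$.

(c) At most $4^{L-k}$ of the agents guarded at any one instant $t\le n$ are relevant.

*Proof.* At a crossing, $|g_i-\gamma|\le W_k+H/3\le4H/3$. During $I$, the curves $g_i$ and $\gamma$ move by at most $H$ and $3H$. This proves (a).

At time $n$, two relevant references differ by at most $12H$ in position and $2^{-k}H$ in velocity. By (C1), (7) and (8),

$$|p_i(t)-p_j(t)|\le12H+6H+10bL(6\cdot2^k)^2+H\le19H+90LH\le S,$$

which is (b). Finally, the class consists of $4^{L-k}$ squares of side $\theta$, and by (C3) each contains at most one relevant agent. ∎

Define thresholds by $K_L=600L^3$ and, for $1\le k<L$,

$$\mu_k=(1+2^{1-k})\Big(1+\frac9L\Big)K_{k+1},\qquad K_k=\Big(1+\frac1L\Big)\mu_k .\tag{9}$$

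Then $K_1\le e^{12}K_L=O(L^3)$.

For each period, each level $1\le k<L$, and each gate and class of that level, we introduce a *crowding event*. It is open from $o_k$ through $c_k$. Its *members* are the relevant agents guarded at $o_k$. A member that becomes free while the event is open is deleted, and no members are added. The event is that the members' curves $p_i^k$ cross the gate more than $K_k$ times in total. Its outcome is determined at $c_k$.

**Proposition 2.** Let $0\le k<L$. If $k+1<L$, suppose that no crowding event of level $k+1$ for $I$ has occurred. Then, for every gate and class of level $k+1$, the curves $p_i^{k+1}$ of the agents in the class that are guarded at $o_k$ cross the gate at most $K_{k+1}$ times.

*Proof.* Only relevant agents contribute. If there is at most one, there are at most two crossings. By Proposition 1(c), this covers $k+1=L$.

Otherwise, let $t\le o_k$ be the latest starting instant among the relevant agents. All of them are guarded at $t$. If $t>o_{k+1}$, Proposition 1(b) contradicts (C2). Hence they have all been guarded from $o_{k+1}$ through $o_k$. By (8), they were members of the corresponding crowding event when it closed, and that event did not occur. ∎

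The next proposition is the main estimate. Going down one level merges four classes but makes the gates four times narrower, and these effects cancel almost exactly.

**Proposition 3.** Let $1\le k<L$, and assume the hypothesis of Proposition 2. When it opens, each crowding event of level $k$ for $I$ has probability at most $e^{-100L}$.

*Proof.* Suppose that the gate $\gamma$ uses the first axis. We first bound the expected number of crossings.

The three undecided vectors have the same distribution for every member. By linearity of expectation, we may therefore give all members one common random triple $(q_{m-2},q_{m-1},q_m)$. Condition on all its coordinates except the second coordinate $Y$ of $q_{m-1}$, and let $\tilde\gamma$ be $\gamma$ minus the conditioned spline terms.

On every period, the splines have coefficients in $\frac12\mathbb Z$, because they start from rest and have integer second derivatives. The subtracted terms have velocity at most $2^{k+1}b$ in the maximum norm. Hence $\tilde\gamma$ and its integer translates define gates of level $k+1$.

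Write $B=B_{k,m-1}$, and let $B_-$ and $B_+$ be its minimum and maximum on $I$. Since $I$ lies in the middle piece of this spline,

$$4^k/2\le B_-\le B_+\le4^k,\qquad B_+/B_-\le1+2^{1-k}.$$

The possible crossing times of member $i$ are the isolated zeros $t$ of $(p_i^{k+1}-\tilde\gamma)_1$, which do not depend on $Y$. Put $y=(p_i^{k+1}-\tilde\gamma)_2(t)$. The zero is a crossing exactly when

$$0\le y+YB(t)\le W_k .$$

This holds for at most $W_k/B_-+1$ of the $2b+1$ values of $Y$. It holds for none unless $y\in[-bB_+,\,bB_++W_k]$.

That interval is covered by at most $2bB_+/W_{k+1}+2$ intervals of length $W_{k+1}=4W_k$ with integer endpoints. Apply Proposition 2 to the corresponding gates and to the four subclasses. The expected number of crossings is at most

$$
\begin{aligned}
&4K_{k+1}\Big(\frac{2bB_+}{4W_k}+2\Big)\frac{W_k/B_-+1}{2b}\\
&\qquad=K_{k+1}\frac{B_+}{B_-}\Big(1+\frac{4W_k}{bB_+}\Big)\Big(1+\frac{B_-}{W_k}\Big)\\
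&\qquad\le K_{k+1}(1+2^{1-k})\Big(1+\frac8L\Big)\Big(1+\frac1G\Big)\le\mu_k .
\end{aligned}
$$

Now return to independent triples. The members' crossing counts are independent and lie in $[0,2]$. Since $\mu_k\ge600L^3$, the claim follows from (1) with $\varepsilon=1/L$. ∎

### C. Agent-to-Agent and Agent-to-Obstacle Constraints

Collisions during $I=[n,n+1]$ are handled at level $0$, which opens at $n-5$ and closes at $n-3$. For two agents guarded at $n-5$, the *collision event* is

$$\min_{t\in I}|p_i^0(t)-p_j^0(t)|\le2 .\tag{10}$$

Its members are $i$ and $j$. For a guarded agent $i$ and an obstacle $j$, we replace $p_j^0$ by the constant-velocity extrapolation of the obstacle from time $n-5$, and the only member is $i$.

We discard a collision event if it has probability zero when it opens, or if a member becomes free. For a retained event, (C1) and (7) show that two members are within $15H$ in the maximum norm while it is open. Similarly, an obstacle is within $15H$ of the member at time $n-5$.

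We use one elementary fact. Suppose that a quadratic curve meets a closed axis-parallel square during $I$ but does not stay in it. Then it meets some side at an isolated zero of the coordinate difference normal to that side. To see this, take a time in the square that is a limit of times outside it. One of the four defining inequalities fails along a subsequence, so the corresponding coordinate is not constant.

**Proposition 4.** Suppose that no crowding event of level $1$ for $I$ has occurred.

(a) Each agent is a member of at most $N_0=200K_1+1$ retained collision events for $I$.

(b) Each of these events has probability at most $41/G$ after the decisions at time $n-5$, whatever those decisions are.

*Proof.* (a) Round the coefficients of $p_i^1$ on $I$ to $\frac12\mathbb Z$. This gives a curve $\gamma$ with $|\gamma-p_i^1|\le1$ and $|\dot\gamma|\le2H$. Level $0$ moves each agent by at most $G$. So if (10) is possible, then $p_j^1-\gamma$ meets the square $[-3G,3G]^2$.

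Suppose that it stays in this square throughout $I$. Then $|g_i(n)-g_j(n)|\le12H$. The mean value theorem in each coordinate, together with (7) and (C1), gives

$$|\dot g_i(n)-\dot g_j(n)|\le6G+2+4\theta+20bL\le5\theta .$$

This contradicts (C3).

Hence $p_j^1$ crosses one of eight level-$1$ gates, two for each side of the moving square. At most $25$ classes of level $1$ contain velocities of norm at most $H$. By Proposition 2, there are at most $200K_1$ such agents $j$. At most one obstacle is involved, since the obstacles are more than $R$ apart.

(b) The vector $q=q_{i,0,n-1}$ is decided at time $n-4$. Condition on all other variables. The relative position on $I$ is $Z(t)+qB_{0,n-1}(t)$, where $Z$ is quadratic and $B_{0,n-1}\ge1/2$. At a fixed time, a coordinate of this position lies in $[-2,2]$ for at most nine values of the corresponding coordinate of $q$.

The probability of starting in $[-2,2]^2$ is therefore at most $9/(2G+1)$. Otherwise, (10) requires meeting one of the four sides at an isolated zero. Given the normal coordinate of $q$, each side has at most two such zeros. Each zero is admitted by at most nine values of the other coordinate. The total probability is at most $81/(2G+1)\le41/G$. ∎

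### D. Decentralized Update Law

Tile the plane by regular hexagons of side $2S$, assigning boundary points by a fixed rule. Color the cells with three colors so that distinct cells of the same color are at least $2S$ apart. Put

$$\Lambda_0=18N_0,\qquad \Lambda_k=e^{11L}\quad(1\le k<L).$$

At each instant, the agents are first declared free or guarded, and the events are opened, reduced or discarded accordingly. Three rounds follow, one for each color.

**Update law.** In each cell of the current color, and for each level $k$ with a decision due, fix the due variables of the guarded agents in the cell. Take the first assignment, in a fixed order, that multiplies the probability of every open level-$k$ event by at most $\Lambda_k$.

By (8), an open event of level $k$ involves no undecided variables of other levels. The levels can therefore be treated in parallel.

**Proposition 5.** Under (C1)–(C3), the update law is always feasible and (4) holds. An agent can compute its update from the modes, references, memories and obstacle measurements of the agents within distance $17S$.

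*Proof.* We show by induction over the instants that each update is feasible and that no event occurs when it closes. By (8) and the induction hypothesis, Propositions 3 and 4 apply to every open event.

*Feasibility.* We count the open events of the same level that share a member with a given event, including the event itself. At level $0$, three periods are open, so the count is at most $6N_0$.

At a level $k\ge1$, there are $3\cdot2^k$ open periods. For each period, an agent lies in one class and is relevant to $O(H^6)$ gates, because each of the six coefficients of $\gamma$ has $O(H)$ possible values. An event has at most $4^L$ members. The count is thus $O(8^LH^6)=O(b^62^{15L})$. At every level, it is at most $\Lambda_k/e$.

Draw the due level-$k$ variables of one cell at random. The new probability of an event has mean equal to its old probability. By Markov's inequality, it exceeds $\Lambda_k$ times the old one with probability at most $1/\Lambda_k$. Whether it does so depends only on the variables of the event's members. The local lemma gives an acceptable assignment.

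*Outcome of the events.* The members of an open event are within $S$ in the maximum norm, hence within Euclidean distance $3S/2$. They occupy at most one cell of each color. Each round therefore multiplies the event's probability by at most $\Lambda_k$, even though all cells of that color act at once. Deleting a member cannot increase the probability.

A crowding event undergoes nine rounds, so its final probability is at most $e^{-100L}e^{99L}<1$. A collision event undergoes six rounds after time $n-5$, so its final probability is at most

$$41\Lambda_0^6/G=O(L^{18}/L^{19})<1 .$$

At closing, the probability of an event is zero or one. Hence it is zero, which completes the induction.

*Safety.* Consider agent $i$ during $I=[n,n+1]$. If it is free or starts an episode at some instant in $[n-5,n]$, then by (C2) it stays more than $S-12H>1$ from everything during $I$. This case includes $n<5$.

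If two agents are guarded at all of $n-5,\dots,n$, then (10) fails, so they are more than $2$ apart during $I$. In the same way, such an agent is more than $2$ from each extrapolated obstacle. The extrapolation error is at most $\frac12\cdot\frac1{18}\cdot6^2=1$. Since $d=1$, this proves (4).

*Locality.* A cell has diameter $4S$, and its decision involves only agents within $3S/2$ of the cell. By tracing back through the three rounds, an agent can reproduce every decision that affects it from the agents within $3(4S+3S/2)<17S$. ∎

**Remark 1.** Let $\nu_E$ be the number of rounds still to be applied to an open event $E$ of level $k$. Then $h_E=\Lambda_k^{\nu_E}\mathbb P(E)-1$ acts as a hybrid barrier function. It is constant during flows, does not increase at jumps, and is negative after the event's first update. Unlike the barrier functions of [1], those attached to crowding events couple many agents. They keep the pairwise constraints jointly feasible.

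### E. Safety Filter

It remains to produce references satisfying (C3) without knowing the nominal inputs. Rounding velocities to a lattice is enough, because two references on the lattice either differ substantially in velocity or remain parallel.

**Theorem 1.**

(a) Under Assumption 1, there is a deterministic controller of range $R$, independent of $n_a$ and $n_o$, that is transparent at distance $R$. For all admissible nominal inputs, it produces admissible inputs and guarantees (4). While an agent is overridden, its velocity stays within $\eta$ of its value at the start of the override.

(b) No controller with admissible inputs, local or not, that is transparent at a distance

$$R'<2\sqrt{\bar a/\hat a}\,\sqrt{\rho d}$$

guarantees (4) for two agents, however large their initial separation is required to be.

*Proof.* (a) Declare an agent guarded exactly when another agent or an obstacle is within $2S$ in the maximum norm.

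At the start of an episode, let $v$ be the agent's velocity. Put $\sigma=1$ if $\|v\|\le(u_{\min}+u_{\max})/2$, and $\sigma=-1$ otherwise. Let $w$ be a point of $10\theta\mathbb Z^2$ nearest to $v+11\sigma\theta\,v/\|v\|$, with ties broken by a fixed rule. The rounding error is less than $8\theta$. Define the reference by $g_i(t_i)=p_i(t_i)$ and

$$\dot g_i(t)=v+\lambda(t)(w-v),\qquad \lambda(t)=\min\{2^{-L}(t-t_i),1\}.$$

*Condition (C1).* We have $\|\ddot g_i\|\le19b\le10bL$. Level $k$ contributes nothing to (6) before time $t_i+3\cdot2^k$. Summing the velocity bounds over the levels that have started, and using (7), gives $\|\dot p_i^0-\dot g_i\|\le3\theta\lambda$. Hence

$$\Big\|\dot p_i^0-v-11\sigma\theta\lambda\frac{v}{\|v\|}\Big\|\le11\theta\lambda .$$

The speed thus lies between $\|v\|$ and $\|v\|+22\sigma\theta$. Since $22\theta\le\eta\le(u_{\max}-u_{\min})/2$, it respects the speed limits. Taking all logic variables equal to zero gives the same conclusion for $\dot g_i$. This proves (C1), and also $\|\dot p_i^0-v\|\le\eta$.

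*Condition (C2).* All agents are free at time zero. An agent that starts an episode was free one period earlier, so it is more than $2S-2H>S$ from everything. A free agent is more than $2S$ from everything by definition.

*Condition (C3).* Suppose that (C3) fails at instant $n$, and let $t$ be the later of the two starting instants. From $t+2^L$ on, both reference velocities are constant and lie in $10\theta\mathbb Z^2$. If $n>t+2^L$, they must be equal, and the same inequalities then fail at $t+2^L$. We may thus assume $n\le t+2^L$. Integrating backwards gives

$$|p_i(t)-p_j(t)|\le12H+5\theta2^L+10bL4^L+H<S,$$

contrary to (C2).

Proposition 5 now gives (4). Each agent's mode and its required obstacle measurements depend only on data within distance $3S$. The total range is therefore at most $20S\le R$. If nothing is within $R$ of an agent at some time, then nothing was within $2S$ in the maximum norm at the last instant. The agent is then free, which proves transparency.

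(b) Place two agents head-on at speed $u_{\max}$, with zero nominal inputs. By transparency, they fly straight until their distance is $R'$. Their straight continuations meet after the further time $T=R'/(2u_{\max})$. Each agent deviates from its continuation by at most $\hat aT^2/2$. Their distance at that time is therefore at most

$$\hat aT^2=\frac{\hat aR'^2}{4\bar a\rho}<d .\qquad\blacksquare$$

### F. Tracking of Desired Trajectories

Theorem 1 does not guarantee that an override ends. For a mission that is known a short time ahead, the construction guarantees both safety and progress.

**Theorem 2.** Let Assumption 1 hold. Let $p_i^d$ be desired trajectories that start with the agents' positions and velocities. Suppose that their velocities are Lipschitz, with

$$\|\ddot p_i^d\|\le\bar a/2,\qquad u_{\min}+\eta\le\|\dot p_i^d\|\le u_{\max}-\eta ,$$

and that, for all $t\ge0$ and $i\ne j$,

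$$\|p_i^d(t)-p_j^d(t)\|>R\quad\text{or}\quad\|\dot p_i^d(t)-\dot p_j^d(t)\|>\eta .\tag{11}$$

Suppose also that each agent's memory holds its own desired trajectory for a time $\eta/\bar a$ ahead. Then a deterministic controller of range $R$, independent of $n_a$ and $n_o$, produces admissible inputs, guarantees (4), and achieves

$$\|p_i(t)-p_i^d(t)\|\le R,\qquad\|v_i(t)-\dot p_i^d(t)\|\le\eta\qquad\text{for all }t\ge0 .$$

*Proof.* Keep all agents guarded from time zero, so that (C2) follows from the initial separation. Write $\alpha=\bar a/2=8bL\le\theta$, and extend $p_i^d$ to negative times at constant velocity. For each agent, put

$$z_{-1}=p_i(0)-\tfrac12v_i(0),\qquad z_0=p_i(0)+\tfrac12v_i(0),\qquad z_n=p_i^d(n+\tfrac12)\quad(n\ge1).$$

Only $z_0$ can differ from the corresponding sample $p_i^d(n+\frac12)$, and it differs by at most $\alpha/8$.

Let $g_i$ start with the agent's position and velocity and have acceleration $z_{n+1}-2z_n+z_{n-1}$ on $(n,n+1)$. Then $\|\ddot g_i\|\le5\alpha/4=10bL$, and by induction

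$$g_i(n)=\tfrac12(z_n+z_{n-1}),\qquad \dot g_i(n)=z_n-z_{n-1}.$$

Taylor's formula bounds the position and velocity errors at the instants by $3\alpha/16$ and $3\alpha/8$. Both errors are therefore at most $3\alpha$ at all times. With (7) and (5), this gives

$$\|p_i^0-p_i^d\|\le H/2+3\theta\le R,\qquad \|\dot p_i^0-\dot p_i^d\|\le6\theta\le\eta .$$

In particular, $p_i^0$ and $g_i$ respect the speed limits. The preview suffices because $\eta/\bar a>6\cdot2^L$. Thus (C1) holds.

If (C3) failed, the desired positions would be within $17H+6\theta<R$ and the desired velocities within $14\theta<\eta$. This contradicts (11). Proposition 5 completes the proof. ∎

**Remark 2.** Both theorems assume exact measurements and communication without delay. They use the acceleration input, so they do not cover the constant-speed vehicles allowed in [1] and [5]. Each update is a finite search whose size is bounded independently of $n_a$, by (C3), but we do not claim that it is efficient. The controller also does not minimize the input deviation during an override.

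## V. Examples

We give two analytical examples in physical units, with fixed actuation limits and $d/\rho\to0$.

The first shows that large conflicts cannot be excluded at range $R$. Choose velocities $v_j$ with admissible speeds whose pairwise differences exceed $\sqrt{\hat aR}$. Their number can be of order $\rho/R$. Place agent $j$ at $-Tv_j$, where $T=\sqrt{R/\hat a}$. The agents start more than $R$ apart, so none of them senses another. Whatever inputs they apply, all of them are within $\hat aT^2/2=R/2$ of the origin at time $T$. The size of this unavoidable conflict tends to infinity, and Theorem 1 resolves it.

The second example concerns formations. Choose $N$ velocities with speeds in $[u_{\min}+\eta,u_{\max}-\eta]$ and pairwise differences greater than $\eta$. Again $N$ can be of order $\rho/R$. Assign to each velocity a rigidly translating formation of any finite size, with spacing greater than $R$. Let all barycenters reach the origin at one time, late enough that the formations start more than $R$ apart.

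Condition (11) holds within a formation because of the spacing, and between formations because of the velocities. By Theorem 2, all formations pass through one another simultaneously, and every agent stays within $R$ of its place. For large square-lattice formations of spacing $2R$, the density during the crossing is of order $\rho/R^3$. Disjoint turning discs permit only a density of order $1/\rho^2$.

## VI. Conclusions and Future Work

For positive-speed unicycles with some speed control and a large ratio $\rho/d$, the range required by a transparent safety filter is $\sqrt{\rho d}$ up to a polylogarithmic factor, regardless of the size of the fleet. The upper bound comes from a hierarchy of local constraints that keeps the pairwise collision constraints jointly feasible. The same hierarchy tracks desired trajectories that have actuation margin and are separated in position or velocity.

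It remains open whether any logarithmic factor is necessary, and whether the same range can be reached by heading control alone. A version with moderate constants that tolerates noise and delays would be needed before the method could be tested on vehicles.
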